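\documentclass[11pt,parskip=half,DIV=10]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Weisfeiler and Leman on the Edge of Chaos:\\ When the Product Graph Cannot Be Avoided}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random walk kernels reach Weisfeiler-Leman expressiveness when node similarities are re-encoded by a Gaussian kernel after every step. A recursion of the same kind describes infinitely wide graph neural networks. Both operate on all pairs of nodes, and we ask when they can be replaced by node embeddings of moderate size. For smooth, bounded, non-expansive activations we show that a width polynomial in the depth suffices. Throughout the chaotic phase, in contrast, every message passing scheme needs resources exponential in the depth to estimate a single kernel value with constant additive error, even on regular graphs of constant degree. Under the Orthogonal Vectors Hypothesis, every algorithm then needs essentially quadratic time on directed or weighted graphs. For the Gaussian kernel and for $\tanh$ the two regimes meet, so the edge of chaos is a sharp computational threshold. Both lower bounds hold on simple undirected graphs for the re-encoded walk kernel of Kriege with any strictness $0<\alpha<1/2$.
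\end{abstract}

\section{Introduction}

Methods for learning with graphs store information either at nodes or at pairs of nodes. The Weisfeiler-Leman subtree kernel~\cite{Sher} and graph neural networks (GNNs) belong to the first group and run in linear time. Random walk kernels~\cite{Gaertner} belong to the second. They apply the kernel trick on the direct product graph, which takes quadratic time even for sparse graphs.

Kriege~\cite{Kriege} connected the two groups. His algorithm counts walks in the product graph and re-encodes the result after each step by a Gaussian kernel with parameter $\alpha$. The limit $\alpha\to\infty$ gives the Weisfeiler-Leman labels, and finite $\alpha$ compares neighborhoods gradually. He closed with two questions. The first is whether the running time can be improved. The second concerns the \emph{bottleneck problem}~\cite{Alon}: the product graph implicitly maintains embeddings of infinite dimension, and it is not clear what these achieve that embeddings of fixed size do not. The same questions arise for the kernels of infinitely wide GNNs~\cite{Du,Niu}, which are also computed by alternating between aggregation and a nonlinear map on node pairs.

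Several results suggest that the product graph is dispensable if a small error is tolerated. Weisfeiler-Leman labels can be hashed. Walk counts without re-encoding can be sampled~\cite{Chor} or compressed by tensor train projections~\cite{Rakh}, and the Gaussian kernel has random features~\cite{Rahimi}. Convolutional ReLU kernels have sketches of size polynomial in the depth~\cite{Zandieh}. For networks without weight sharing, Daniely, Frostig and Singer~\cite{Daniely} proved that a random network approximates its kernel at a width quadratic in the depth for ReLU, and exponential in the depth for smooth bounded activations. On the negative side, fine-grained lower bounds for kernel problems~\cite{Backurs} and for attention~\cite{Alman} require an error that tends to zero rapidly with the input size. Loukas~\cite{Loukas} used communication bounds to limit the depth and width of GNNs that solve combinatorial problems.

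A separate line of work studies the dynamics of infinitely wide networks. Depending on the scale of the weights, nearby inputs either converge or separate exponentially~\cite{Poole}. The boundary between these phases is called the \emph{edge of chaos}. Epping et al.~\cite{Epping} found the corresponding transition for graph convolutional networks and showed that the chaotic phase avoids oversmoothing.

\paragraph{Our contribution.}
We show that this transition governs whether the product graph is needed. Consider $\ell$ steps of mean aggregation on a graph with $n$ nodes.
\begin{itemize}
\item For non-expansive activations, a random GNN of width $O(\ell^4\log(n\ell)/\varepsilon^2)$ approximates all kernel values with error $\varepsilon$ (Theorem~\ref{thm:upper}).
\item In the chaotic phase, estimating one kernel value with constant error costs $2^{\Omega(\ell)}$ bits per node for \emph{every} message passing scheme, on undirected regular graphs of constant degree. This bound is unconditional, and width $2^{O(\ell)}\log n$ suffices. On directed or weighted graphs, time $n^{2-\eta}2^{o(\ell)}$ is impossible for all $\eta>0$ under the Orthogonal Vectors Hypothesis (Theorem~\ref{thm:lower}).
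\item For Gaussian re-encoding these two cases are exactly $\alpha\le1/2$ and $1/2<\alpha<\infty$. For $\tanh(\theta x)$ without bias they are $\theta\le 1$ and $\theta>1$.
\item Kriege's kernel sums over neighbors, so the degree can supply the expansion. For every $0<\alpha<1/2$ it satisfies both lower bounds on simple undirected graphs (Theorem~\ref{thm:walk}). This range contains the values $0.01$ and $0.1$ favored in his experiments on \textsc{Enzymes}.
\end{itemize}
In this range, both of his questions are thus answered: the kernel trick does bypass the bottleneck, and its quadratic running time is conditionally optimal even for approximation.

\section{Fundamentals}
We introduce the two families of kernels and the models of computation.

\subsection{Definitions and notation}
A graph $G=(V,E)$ has $n$ nodes and a labeling $\sigma\colon V\to\Sigma$. It is simple and undirected unless stated otherwise. In a directed graph, the neighbors of a node are its in-neighbors. Every node has a neighbor. We write $\bm A$ for the adjacency matrix, possibly with positive edge weights, and $\bm P$ for its row normalization. Two graphs are compared by passing to their disjoint union. The Dirac kernel is $k_\delta$, and $e_a$, $a\in\Sigma$, are orthonormal vectors. Positive semidefinite is abbreviated PSD, and $\log$ has base two. The letters $c,C$ denote positive constants that may change from line to line and depend only on the fixed parameters of the kernel.

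\subsection{Re-encoded walk kernels}
\begin{definition}[Re-encoded walk kernel]\label{def:walk}
For $\alpha>0$ let $\hat K_0(u,v)=k_\delta(\sigma(u),\sigma(v))$ and
\[
\hat K_i(u,v)=\hat K_{i-1}(u,v)\,e^{-\alpha(S_{uu}+S_{vv}-2S_{uv})},\qquad \bm S=\bm A\hat K_{i-1}\bm A^\top .
\]
The associated graph kernel is $\mathcal K_\ell(G,H)=\sum_{i=0}^\ell\sum_{u\in V(G)}\sum_{v\in V(H)}\hat K_i(u,v)$.
\end{definition}
These are the matrices computed by Algorithm~1 of~\cite{Kriege} with its re-encoding line. The factor $\hat K_{i-1}$ accounts for the accumulated walk counts, and $\mathcal K_\ell$ is the node-centric graph kernel with $\beta=0$.

\subsection{Infinitely wide graph neural networks}
An \emph{activation} is a non-constant smooth function $f$ on $\R$, scalar or vector valued, such that $f$ and each of its derivatives are bounded. In particular, $f$ is not a polynomial. Let $L=\sup\norm{f'}$ and fix a bias variance $\gamma\ge0$. For a centered Gaussian pair $(X,Y)$ with variances $a,a'$ and covariance $r$, and an independent $\xi\sim N(0,\gamma)$, put
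\[
\Psi(a,a',r)=\E\ip{f(X+\xi)}{f(Y+\xi)},\qquad \psi(a)=\Psi(a,a,a).
\]
Gaussian integration by parts expresses the partial derivatives of $\Psi$ as expectations of derivatives of $f$. For the third argument this gives
\begin{equation}\label{eq:price}
\partial_3^j\Psi(a,a',r)=\E\ip{f^{(j)}(X+\xi)}{f^{(j)}(Y+\xi)}.
\end{equation}
Hence $\Psi$ is smooth up to the boundary of the PSD cone, and each derivative is bounded.

Let $W$ be an isonormal Gaussian process on a Hilbert space, that is, a centered Gaussian process with $\E W(x)W(y)=\ip xy$. The map $\Phi(x)=f(W(x)+\xi)$ takes values in an $L^2$ space and satisfies $\ip{\Phi(x)}{\Phi(y)}=\Psi(\norm x^2,\norm y^2,\ip xy)$. Its $j$th derivative is
\begin{equation}\label{eq:deriv}
\Phi^{(j)}(x)[v_1,\dots,v_j]=f^{(j)}(W(x)+\xi)\,W(v_1)\cdots W(v_j).
\end{equation}
This has norm at most $C_j\prod_i\norm{v_i}$ by H\"older's inequality, with $C_1=L$.

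\begin{definition}[Message passing kernel]\label{def:mpk}
For $q>0$ let $K_0(u,v)=q\,k_\delta(\sigma(u),\sigma(v))$ and $K_i=T(K_{i-1})$, where
\[
T(K)(u,v)=\Psi(S_{uu},S_{vv},S_{uv}),\qquad \bm S=\bm PK\bm P^\top .
\]
The \emph{random network of width $D$} has the embeddings $h_0(u)=\sqrt q\,e_{\sigma(u)}$ and
\[
h_i(u)=D^{-1/2}\Big(f\big(\ip{w_{ij}}{\textstyle\sum_vP_{uv}h_{i-1}(v)}+\xi_{ij}\big)\Big)_{j=1}^D,
\]
with independent standard Gaussian vectors $w_{ij}$ and biases $\xi_{ij}\sim N(0,\gamma)$.
\end{definition}
The direct product graph also discards pairs with different labels in every step. This corresponds to multiplying $T(K)(u,v)$ by $k_\delta(\sigma(u),\sigma(v))$, and each unit of the network by an independent random sign for each label. All our results hold for this \emph{masked} variant as well. On graphs of bounded degree, each of the recursions takes $O(\ell n^2)$ arithmetic operations and function evaluations.

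\begin{definition}[Phases]
The kernel is \emph{non-expansive} if $L\le1$. It is \emph{chaotic}~\cite{Poole} if $\psi(q)=q$, $|\psi'(q)|<1$ and $\partial_3\Psi(q,q,q)>1$.
\end{definition}
The \emph{Gaussian activation} $f(x)=(\cos\sqrt{2\alpha}\,x,\sin\sqrt{2\alpha}\,x)$ with $q=1$ yields the re-encoding $\Psi(a,a',r)=e^{-\alpha(a+a'-2r)}$~\cite{Rahimi}.

\begin{proposition}\label{prop:examples}
The Gaussian activation is non-expansive for $\alpha\le1/2$ and chaotic for $\alpha>1/2$. For $\gamma=0$, the activation $\tanh(\theta x)$ is non-expansive for $0<\theta\le1$. For $\theta>1$ it is chaotic, with $q$ the unique positive fixed point of $\psi$.
\end{proposition}
\begin{proof}
In the first case $\psi=1$ and $L^2=\partial_3\Psi(1,1,1)=2\alpha$. In the second case $L=\theta$. Since $0<xf'(x)/f(x)<1$ for $x\neq0$, the quantity $a\psi'(a)=\E Xf'(X)f(X)$ lies strictly between $0$ and $\psi(a)$. Thus $\psi(a)/a$ decreases strictly from $\theta^2$ to $0$. For $\theta>1$ there is a unique positive fixed point $q$, and $0<\psi'(q)<1$. The Gaussian Poincar\'e inequality is strict for nonlinear $f$ and gives $q=\operatorname{Var}f(X)<q\,\E f'(X)^2$.
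\end{proof}

\subsection{Models of computation}
A method \emph{$\varepsilon$-approximates a kernel up to depth $\ell$} if, for every input graph, all nodes $u,v$ and every $i\le\ell$, it returns the $i$th kernel value of $(u,v)$ with additive error at most $\varepsilon$ with probability at least $2/3$.

In a \emph{message passing scheme}, every node starts with its label as its state. In each of $R$ rounds it computes a new state of $b$ bits from its own state and the multiset of its neighbors' states. The estimate is a function of the final states of $u$ and $v$. All these functions are arbitrary and may depend on $i$, $n$ and a shared random string. The \emph{cost} is the maximum of $Rb$ over the instances considered. This model includes all GNNs without node identifiers, of any depth and with any weights, that pass messages of finite precision.

We use the theorem that deciding whether two subsets of $\{1,\dots,N\}$ held by two players are disjoint takes $\Omega(N)$ bits of communication, even with shared randomness and error probability $1/3$~\cite{KS}. The \emph{orthogonal vectors problem} asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The \emph{Orthogonal Vectors Hypothesis} (OVH) states that for every $\eta>0$ there is $C_\eta$ such that no randomized algorithm solves this problem for $d=C_\eta\log N$ in time $O(N^{2-\eta})$. It follows from the randomized Strong Exponential Time Hypothesis~\cite{Williams}.

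\section{Approximating kernels by node embeddings}
An entrywise error analysis can lose a constant factor in each layer even if $L=1$. We avoid this loss by differentiating only in PSD directions, which can be realized by moving the embeddings.

\begin{lemma}\label{lem:smooth}
Let $\Lambda=\max\{1,L\}$, $\ell\ge1$, and let $F(K)$ be an entry of $T^i(K)$ with $0\le i\le\ell$. If $K,Z,Z'$ are PSD and the diagonals of $Z,Z'$ are at most one, then
\[
|\partial_{Z-Z'}F(K)|\le C\ell\Lambda^{2\ell},\qquad |\partial^2_{Z-Z'}F(K)|\le C\ell^3\Lambda^{4\ell}.
\]
\end{lemma}
\begin{proof}
The case $i=0$ is trivial. By linearity and the identity $\partial^2_{Z-Z'}=2\partial^2_Z+2\partial^2_{Z'}-\partial^2_{Z+Z'}$, we may assume $Z'=0$. Choose vectors $x_u$ and $\zeta_u$ in orthogonal subspaces with Gram matrices $K$ and $Z$. Put
\[
y_0(u,s)=x_u+s\zeta_u,\qquad y_k(u,s)=\Phi\Big(\sum_vP_{uv}\,y_{k-1}(v,s)\Big).
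\]
In the masked variant, tensor $y_k(u,s)$ with $e_{\sigma(u)}$ for $k\geq1$. The Gram matrix of $y_k$ is $T^k(K+s^2Z)$.

Let $M_{j,k}=\max_u\norm{\partial_s^jy_k(u,0)}$. Then $M_{1,0}\le1$ and $M_{j,0}=0$ for $j\ge2$. Averaging does not increase these maxima, so the chain rule and~\eqref{eq:deriv} give, for $1\le j\le4$,
\[
M_{j,k}\le\Lambda M_{j,k-1}+C\sum_{a\ge2}\ \sum_{\substack{j_1+\dots+j_a=j\\ j_1,\dots,j_a\ge1}}M_{j_1,k-1}\cdots M_{j_a,k-1}.
\]
Induction on $j$ yields $M_{j,k}\le C\ell^{j-1}\Lambda^{jk}$ for $k\le\ell$. Moreover, $\norm{y_i(u,0)}\le\sup\norm f$. Hence the second and fourth derivatives of $s\mapsto F(K+s^2Z)$ at zero are bounded by $C\ell\Lambda^{2\ell}$ and $C\ell^3\Lambda^{4\ell}$. They equal $2\partial_ZF(K)$ and $12\partial_Z^2F(K)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon<1$ and $D\ge C\ell^4\max\{1,L\}^{4\ell}\log(2n\ell)/\varepsilon^2$. On every graph, possibly directed and weighted, the random network of width $D$ satisfies
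\[
|\ip{h_i(u)}{h_i(v)}-K_i(u,v)|\le\varepsilon\qquad\text{for all }u,v\in V,\ i\le\ell
\]
with probability at least $0.99$. It is evaluated with $O(\ell(|E|D+nD^2))$ operations.
\end{theorem}
\begin{proof}
Let $\tilde K_j$ be the Gram matrix of $h_j$. Since $\tilde K_0=K_0$,
\[
\tilde K_i-K_i=\sum_{j=1}^i\Big(T^{i-j}(\tilde K_j)-T^{i-j}\big(T(\tilde K_{j-1})\big)\Big).
\]
Fix $j$ and an entry $F$ of $T^{i-j}$, and condition on the earlier layers. Then $\tilde K_j$ is the average of independent PSD matrices $Z_1,\dots,Z_D$ with bounded diagonal and mean $\bar Z=T(\tilde K_{j-1})$.

Start from the average of $D$ copies of $\bar Z$ and replace them by $Z_1,\dots,Z_D$ one at a time. All intermediate matrices are PSD. In each replacement, the linear Taylor term has mean zero, and the remainder is at most $C\ell^3\Lambda^{4\ell}/D^2$ by Lemma~\ref{lem:smooth}. Therefore $|\E F(\tilde K_j)-F(\bar Z)|\le C\ell^3\Lambda^{4\ell}/D$.

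By the same lemma, changing one $Z_k$ changes $F(\tilde K_j)$ by at most $C\ell\Lambda^{2\ell}/D$. McDiarmid's inequality bounds the deviation from the mean by $C\ell\Lambda^{2\ell}\sqrt{\log(2n\ell)/D}$, except with probability $0.01/(n\ell)^2$. A union bound and summation over $j$ finish the proof.
\end{proof}

\section{Computing with chaotic kernels}\label{sec:circuits}
Throughout this section the kernel is chaotic. We first encode an orthogonal vectors instance in two distances, which are equal if there is no solution and differ very slightly otherwise. Expansion alone does not expose this difference, since it multiplies both distances by almost the same factor. We therefore alternate expansion with a gadget that cubes a distance and thereby triples relative differences. Our gadgets are weighted versions of the parity gadgets of Cai, F\"urer and Immerman~\cite{CFI}. The use of a nonlinearity to magnify tiny differences in a Hilbert space has a precedent in the work of Abrams and Lloyd~\cite{AL}.

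\subsection{Averaging circuits}
In an undirected graph a node also aggregates from neighbors that the signal has not reached yet. We account for this by a parameter $p\in(0,1]$, the fraction of neighbors that carry the signal. We reserve two labels $\bot$ and $\circ$.

\begin{definition}[Averaging circuit]
An \emph{averaging circuit} consists of gates arranged in layers $0,1,\dots$. A gate $g$ in layer $0$ has a label $a$ and the value $\phi(g)=\sqrt q\,e_a$. A gate $g$ in layer $i\ge1$ has weights $w(g,h)\ge0$ on the gates $h$ of layer $i-1$, which sum to one. Its \emph{input} is $x=\sum_hw(g,h)\phi(h)$ and its value is
\[
\phi(g)=\Phi\big(px+(1-p)b_{i-1}\big).
\]
Here $b_0=\sqrt q\,e_\bot$ and $b_i=\Phi(b_{i-1})$ form the \emph{background}. The \emph{carrier} $o_i$ is the value in layer $i$ of a chain of gates starting with the label $\circ$.
\end{definition}
We have $\norm{b_i}^2=q$. The points $z_i=(\norm{o_i}^2,\ip{o_i}{b_i})$ satisfy $z_0=(q,0)$ and $z_{i+1}=\Gamma(z_i)$, where for $z=(\nu,r)$
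\[
\Gamma(z)=\Big(\psi(a(z)),\ \Psi\big(a(z),q,pr+(1-p)q\big)\Big),\qquad a(z)=p^2\nu+2p(1-p)r+(1-p)^2q .
\]
We call $p$ \emph{admissible} if $\inf_ia(z_i)>0$, the points $z_i$ converge to a point $z_*$ at which the Jacobian of $\Gamma$ has spectral radius less than one, and $p^2\partial_3\Psi(a_*,a_*,a_*)>1$ for $a_*=a(z_*)$.

\begin{lemma}\label{lem:adm}
All $p\le1$ sufficiently close to $1$ are admissible. For the Gaussian activation, every $p$ with $2\alpha p^2>1$ is admissible. For $\tanh(\theta x)$ with $\gamma=0$ and $\theta$ sufficiently large, $p=1/2$ is admissible.
\end{lemma}
\begin{proof}
Let $p=1$. Then $z_i=(q,r_i)$ with $r_{i+1}=\Psi(q,q,r_i)$. By the Hermite expansion of $f$, this map is a non-affine power series in $(r+\gamma)/(q+\gamma)$ with non-negative coefficients. It is therefore non-negative, increasing and strictly convex on $[0,q]$. It fixes $q$ with slope greater than one. Hence it has exactly one fixed point in $[0,q)$, its slope there is less than one, and $r_i$ converges to it. The Jacobian of $\Gamma$ is triangular with this slope and $\psi'(q)$ on the diagonal. Thus $p=1$ is admissible.

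In a suitable norm, $\Gamma$ contracts a small ball around $z_*$, and the orbit enters its interior after finitely many steps. Both properties persist under small $C^1$ perturbations of $\Gamma$ and small changes of $z_0$, and the fixed point moves continuously. This proves the first claim.

For the Gaussian activation, $\Gamma$ depends only on $\alpha p^2$, and $a(z_i)\ge p^2$. So the second claim reduces to the case $p=1$.

Finally, let $f(x)=\tanh(\theta x)$, $p=1/2$ and $\theta\to\infty$. Then $q\to1$. Differentiating the Gaussian density shows that $\Psi(a,a',r)$ tends to $\frac2\pi\arcsin(r/\sqrt{aa'})$ in $C^1$ on compact sets of nonsingular covariances. The limit of $\Gamma$ has first coordinate $1$ and maps $(1,r)$ to $(1,\frac12+\frac1\pi\arcsin r)$. This is a contraction of $\{1\}\times[0,0.9]$ into itself, so the perturbation argument applies. By~\eqref{eq:price}, $\partial_3\Psi(a_*,a_*,a_*)$ tends to infinity.
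\end{proof}

From now on $p$ is admissible. For a parameter $\omega\in(0,1/2]$, a \emph{gate on} one or two given gates puts weight $\omega$ on each of them and the remaining weight on a private carrier chain. If it lies in layer $i+1$, its argument to $\Phi$ is within $4\omega\sup\norm f$ of $po_i+(1-p)b_i$. Let $\mathcal R_i$ be the convex hull of the triples $(\norm x^2,\norm{x'}^2,\ip x{x'})$ with $x,x'$ in this ball. We call $\omega$ \emph{small} if
\begin{equation}\label{eq:small}
Lp\omega<1\qquad\text{and}\qquad\partial_3\Psi,\ \partial_3^2\Psi\ge c\ \text{ on all }\mathcal R_i .
\end{equation}
The numbers $a(z_i)$ lie in a compact subset of $(0,\infty)$, and both derivatives are positive at $(a,a,a)$ for $a>0$ by~\eqref{eq:price}. Hence every $\omega$ close enough to zero is small. For the Gaussian activation, $\partial_3^j\Psi=(2\alpha)^j\Psi$, so the second condition holds for every $\omega$. We fix a small rational $\omega$.

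\subsection{Testing orthogonality}
A \emph{pair} $g$ consists of two gates $g_+,g_-$ of the same layer. We write their values as $\mu\pm\delta$ and call $\mu$ the \emph{midpoint} and $\delta$ the \emph{difference}. We use three operations on pairs.
\begin{description}
\item[Sum.] The sum of $g$ and $h$ consists of a gate on $g_+,h_+$ and a gate on $g_-,h_-$.
\item[Damping.] The damping of $g$ consists of a gate on $g_+$ and a gate on $g_-$.
\item[Product.] The product of $g$ and $h$ has two layers. The first contains a gate on $g_{s_1},h_{s_2}$ for all signs $s_1,s_2$. The second is the output pair. Its positive gate is on the two gates with $s_1s_2=1$, and its negative gate is on the other two.
\end{description}
Consider an orthogonal vectors instance. After padding, $N$ and $d$ are powers of two. Put $\lambda=d+\log N$. For $j\le d$ and $a\in\{1,2\}$, let $E_{j,a}$ denote a fresh pair in layer $0$ with the labels $(j,a,+)$ and $(j,a,-)$. We build one circuit for each of the two lists $a=1,2$.
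\begin{enumerate}
\item For each vector in list $a$ and each coordinate $j$, form the sum of two copies of $E_{j,a}$ if the entry is $1$, and the sum of $E_{j,1}$ and $E_{j,2}$ if it is $0$.
\item Combine the $d$ pairs of each vector by a fixed complete binary tree of products.
\item Combine the resulting $N$ pairs by a complete binary tree of sums.
\item Apply damping $2\log N$ times.
\end{enumerate}
Call the two output pairs $X$ and $Y$. The circuits have depth $O(\lambda)$ and $O(N\lambda^2)$ gates, including carrier chains. Each list determines only the labels of its own circuit.

\begin{lemma}\label{lem:ov}
If there is no orthogonal pair, then $\ip{\delta_X}{\delta_Y}=0$. Otherwise $\ip{\delta_X}{\delta_Y}\ge2^{-C\lambda}$. In both cases $\norm{\delta_X}^2\ge2^{-C\lambda}$, both differences are orthogonal to $\mu_X$, $\mu_Y$ and the background, and the four output values are within $o(1)$ of the carrier as $N\to\infty$.
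\end{lemma}
\begin{proof}
The value of a gate depends only on the weighted, labeled tree obtained by unfolding the circuit below it. Let $\pi_j$ act on these trees by exchanging $(j,a,+)$ and $(j,a,-)$ for both $a$. This preserves all inner products and fixes the carrier and the background. Say that a pair has \emph{type} $I\neq\emptyset$ if $\pi_j$ exchanges its gates for $j\in I$ and fixes them for $j\notin I$. The pair $E_{j,a}$ has type $\{j\}$. Sums and damping preserve the type, and the product of disjoint types $I$ and $J$ has type $I\cup J$. For $j\in I$, a difference of type $I$ changes sign under $\pi_j$. It is therefore orthogonal to all midpoints, to the carrier and the background, and to all differences of disjoint type.

For $k\in\{1,2\}$ consider two families of $2^k$ gates in the same layer, whose arguments to $\Phi$ are $\mu+\sum_{j\le k}s_j\delta_j$ and $\mu'+\sum_{j\le k}s_j\delta_j'$ for $s\in\{\pm1\}^k$. Suppose that the sets $\{\mu,\mu'\}$ and $\{\delta_j,\delta_j'\}$, $j\le k$, are mutually orthogonal. Then the squared norms $a,a'$ of the arguments do not depend on $s$. Let $\zeta$ be the average of the values in the first family, weighted by the signs $s_1\cdots s_k$, and define $\zeta'$ likewise. With $t_j=\ip{\delta_j}{\delta'_j}$, the mean value theorem gives
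\begin{equation}\label{eq:gadget}
\ip\zeta{\zeta'}=2^{-k}\sum_ss_1\cdots s_k\,\Psi\Big(a,a',\ip\mu{\mu'}+\sum_js_jt_j\Big)=t_1\cdots t_k\,\partial_3^k\Psi(a,a',r)
\end{equation}
for an intermediate $r$. The last factor is at least $c$ by~\eqref{eq:small}.

Write $x\succeq y$ if $x$ equals $y$ times a factor that is at least $c$. Take two instances of an operation, in the same layer and with the same types. Let their operands have the differences $\delta_1,\delta_2$ and $\delta_1',\delta_2'$, and let their outputs have the differences $\delta,\delta'$. Then
\[
\ip\delta{\delta'}\succeq
\begin{cases}
\ip{\delta_1+\delta_2}{\delta_1'+\delta_2'}&\text{for sums},\\
\ip{\delta_1}{\delta_1'}&\text{for damping},\\
\ip{\delta_1}{\delta_1'}\ip{\delta_2}{\delta_2'}&\text{for products}.
\end{cases}
\]
The first two rules are~\eqref{eq:gadget} with $k=1$. For the third, apply~\eqref{eq:gadget} with $k=2$ to the first layer of the product. The arguments in the second layer are $\mu\pm2p\omega\zeta$, where $\mu$ is invariant and $\zeta$ changes sign under $\pi_j$ for $j$ in the output type. So~\eqref{eq:gadget} applies again with $k=1$.

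The differences of $E_{j,1}$ and $E_{j,2}$ are orthogonal and have squared norm $q/2$. After step~1, the inner product for coordinate $j$ of two vectors is thus zero if they come from different lists and both have entry $1$, and is at least $c$ otherwise. After step~2, it is zero for non-orthogonal vectors from different lists and at least $2^{-Cd}$ otherwise. Steps~3 and~4 add these non-negative numbers with coefficients at least $c^{3\log N}$. This proves the claims on inner products. Finally, each damping step multiplies the distance to the carrier by at most $Lp\omega<1$.
\end{proof}

\subsection{Amplifying small differences}
Two vectors $\mu\pm\delta$ are \emph{balanced} if $\delta$ is orthogonal to $\mu$ and to the current background $b$. Their \emph{state} is $(z,t)$, where $z=(\norm\mu^2,\ip\mu b)$ and $t=\norm\delta^2$. It determines the Gram matrix of $\mu,\delta,b$. Write $\Theta(x)=\Phi(px+(1-p)b)$. We use two steps, neither of which involves carrier chains.
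\begin{description}
\item[Copy.] One layer with the values $\Theta(\mu\pm\delta)$.
\item[Cube.] Two layers. The first has four \emph{middle gates} with the values $\Theta(\mu+j\delta/3)$ for $j=3,1,-1,-3$. The second has two gates with the inputs $x_\pm=\frac14\Theta(\mu\pm\delta)+\frac34\Theta(\mu\mp\delta/3)$.
\end{description}
Replacing $\delta$ by $-\delta$ preserves the Gram matrix and exchanges the outputs. Hence the outputs are again balanced.

\begin{lemma}\label{lem:local}
There are a norm $|\cdot|$ on $\R^2$ and constants $r_0>0$, $\kappa<1$ and $\chi>1$ with the following property. On the states with $|z-z_*|\le r_0$ and $t\le r_0$, each step acts as
\[
(z,t)\mapsto\big(R(z,t),\ t^kQ(z,t)\big),
\]
with $k=1$ for a copy and $k=3$ for a cube. The functions $R,Q$ are smooth and satisfy $R(z_*,0)=z_*$, $|\partial_zR|\le\kappa$, $|\partial_tR|\le C$, $c\le Q\le C$ and $|\nabla\ln Q|\le C$. For a copy, $Q\ge\chi$.
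\end{lemma}
\begin{proof}
The new state is obtained from $(z,t)$ by composing $\Psi$ with affine maps, so it is smooth. Moreover, $R(z,0)$ equals $\Gamma(z)$ for a copy and $\Gamma(\Gamma(z))$ for a cube. Choose a norm in which the Jacobian of $\Gamma$ at $z_*$ has operator norm less than one.

The variable $W(\delta)$ is independent of $W(p\mu+(1-p)b)+\xi$. By~\eqref{eq:price} and~\eqref{eq:deriv}, a copy therefore maps $t$ to $p^2\partial_3\Psi(a,a,a)\,t+o(t)$, where $a=a(z)$. In a cube, $4(x_+-x_-)$ is the third finite difference of $\Theta$ with step $2\delta/3$. Thus
\[
\tfrac12(x_+-x_-)=\tfrac1{27}\Theta^{(3)}(\mu)[\delta,\delta,\delta]+O(t^2).
\]
The squared norm of this vector is $\frac{15}{729}p^6\partial_3^3\Psi(a,a,a)\,t^3+o(t^3)$, and the coefficient is positive because $f$ is not a polynomial. The second layer applies a copy to $x_\pm$. In both cases Taylor's formula with integral remainder shows that the new $t$ equals $t^kQ(z,t)$ with $Q$ smooth and $Q(z_*,0)>0$. For a copy, $Q(z_*,0)>1$ by admissibility. The bounds follow by continuity.
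\end{proof}

\begin{proposition}\label{prop:reduction}
There is a constant $\varepsilon>0$ such that, for large $N$, the orthogonal vectors problem is decided by $O(\lambda)$ adaptive queries. Each query asks for the value $t$ of the output pair of a circuit with additive error $\varepsilon$. The circuits have depth $O(\lambda)$ and $O(N\lambda^2)$ gates. They consist of the circuits for $X$ and $Y$, one layer joining them, and a sequence of copies and cubes.
\end{proposition}
\begin{proof}
We join $X$ and $Y$ in two ways. The circuit $\mathcal C^+$ has two gates that average $X_+,Y_+$ and $X_-,Y_-$ with weights $1/2$. The circuit $\mathcal C^-$ averages $X_+,Y_-$ and $X_-,Y_+$ instead. In both, the new layer applies a copy to balanced inputs. Their states are $(z^0,t^+)$ and $(z^0,t^-)$, with the same $z^0$ and with $t^\pm=\norm{\delta_X\pm\delta_Y}^2/4$. By Lemma~\ref{lem:ov}, we have $z^0=z_*+o(1)$ and $2^{-C\lambda}\le t^+=o(1)$. If there is no orthogonal pair, then $t^-=t^+$. Otherwise $t^-\le t^+\exp(-2^{-C\lambda})$.

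\emph{Choosing the steps.} Let $\tau>0$ be a sufficiently small constant and $\varepsilon=\tau/4$. Repeatedly query the current value $t$ of $\mathcal C^+$. Append a copy to both circuits if the answer is below $\tau$, and a cube otherwise.

Thus copies are applied only when $t<5\tau/4$, and cubes only when $t\ge3\tau/4$. By Lemma~\ref{lem:local}, the value $t$ of $\mathcal C^+$ never exceeds some $\bar t=O(\tau)$. Since $|R(z,t)-z_*|\le\kappa|z-z_*|+C\bar t$ for $t\le\bar t$, the state stays in the range of that lemma. The first cube occurs after $O(\lambda)$ copies. A cube leaves $t\ge c\tau^3$, so at most $C\log(1/\tau)$ copies separate two cubes. Here and in the next paragraph, the constants do not depend on $\tau$.

\emph{Growth of relative differences.} Fix the chosen sequence of steps and apply it to all initial states $(z^0,t^0)$ with $0<t^0\le t^+$. For the current state put
\[
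\rho=\frac{\partial\ln t}{\partial\ln t^0},\qquad \dot z=\frac{\partial z}{\partial\ln t^0}.
\]
Let $C$ be the constant of Lemma~\ref{lem:local} and $C'=2C/(1-\kappa)$. We claim that always $\rho>0$ and $|\dot z|\le C'\bar t\rho$. Initially $\rho=1$ and $\dot z=0$. As long as the claim holds, $t$ is increasing in $t^0$. So all these states have $t\le\bar t$ and stay in the range of Lemma~\ref{lem:local}. The next step then gives
\[
\rho_{\mathrm{new}}\ge k\rho-C|\dot z|-C\bar t\rho\ge(k-C''\bar t)\rho,\qquad
|\dot z_{\mathrm{new}}|\le\kappa|\dot z|+C\bar t\rho\le\frac{1+\kappa}2\,C'\bar t\rho,
\]
with $C''=C(C'+1)$. For small $\tau$ we have $1-C''\bar t\ge(1+\kappa)/2$, which proves the claim. A cube together with the following copies multiplies $\rho$ by at least $(3-C''\bar t)(1-C''\bar t)^{O(\log(1/\tau))}$. This is at least $2$ for small $\tau$, which we now fix. The initial copies leave $\rho\ge2^{-O(\lambda)}$.

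\emph{Decision.} Stop when the rule asks for cube number $j+1$. At this point $\rho\ge2^{j-O(\lambda)}$ for all $t^0$, and $\mathcal C^+$ has $t\ge3\tau/4$. If there is no orthogonal pair, $\mathcal C^-$ has the same value. Otherwise, integrating $\rho$ shows that its value is at most $\bar t\exp(-2^{j-O(\lambda)})$; this also holds if $t^-=0$. For a suitable $j=O(\lambda)$ the bound is less than $\tau/4$. One query to $\mathcal C^-$ distinguishes the two cases.
\end{proof}

\subsection{From circuits to graphs}
A partition of the nodes is \emph{equitable} if nodes of the same class have the same label and the same number of neighbors in each class. A graph \emph{realizes} a circuit if it has an equitable partition with one class per gate, only the classes of adjacent gates are joined to each other, and $K_i(u,v)=\ip{\phi(g)}{\phi(h)}$ for all $u,v$ in the classes of gates $g,h$ of layer $i$.

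\begin{lemma}\label{lem:graph}
Consider a circuit of Proposition~\ref{prop:reduction} with depth $\ell$ and $M$ gates. If $p=B/(B+1)$ for an integer $B\ge1$, it is realized by a regular graph of constant degree with $O(B^\ell M)$ nodes. It is also realized by a graph of constant degree with $O(M)$ nodes and integer edge weights at most $B^\ell$. If $p=1$, it is realized by a directed graph of constant degree with $O(M)$ nodes.
\end{lemma}
\begin{proof}
Give the middle gates of each cube the masses $1,3,3,1$, and all other gates mass $4$. Then every gate $h$ satisfies
\begin{equation}\label{eq:mass}
\sum_g\operatorname{mass}(g)\,w(g,h)\le\operatorname{mass}(h).
\end{equation}
For a gate feeding a cube this reads $1+3\cdot\frac23+3\cdot\frac13=4$. For middle gates it reads $4\cdot\frac14=1$ and $4\cdot\frac34=3$. Every other gate receives total weight at most one from the next layer.

Let $m$ be a multiple of $12B$ such that $m\omega/B$ is an integer, and put $\Delta=m+m/B$. Replace each gate $g$ in layer $i$ by a class of $4m\operatorname{mass}(g)B^{\ell-i}$ nodes. Nodes in layer $0$ inherit the label of their gate, and all others get the label $\bot$. Join the classes of $g$ and of a gate $h$ below it by a biregular graph with degrees
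\[
m\,w(g,h)\quad\text{on the side of }g,\qquad\frac{m\,w(g,h)\operatorname{mass}(g)}{B\operatorname{mass}(h)}\quad\text{on the side of }h.
\]
Both are integers, and assigning neighbors cyclically gives a simple graph. Every node above layer $0$ now has $m$ neighbors below it. By~\eqref{eq:mass}, every node has at most $m/B$ neighbors above it. Inside each class, add a regular graph that raises all degrees to $\Delta$. This is possible since the class sizes are even and exceed $\Delta$. The partition is equitable.

We claim that $K_i$, restricted to the layers $i,i+1,\dots$, is the Gram matrix obtained by assigning the gate values to layer $i$ and $b_i$ to all higher layers. This holds for $i=0$. In step $i$, a node above layer $i$ sees only $b_{i-1}$. A node of a gate $g$ in layer $i$ sees the values of layer $i-1$, in the proportions $w(g,\cdot)$, on a fraction $m/\Delta=p$ of its neighbors. It sees $b_{i-1}$ on all others. This proves the claim. Masking has no effect, since for $i\ge1$ all these nodes have the label $\bot$.

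For the other two statements, build the graph with $B=1$. To obtain $p=B/(B+1)$, give weight $B^{\ell-i}$ to the edges inside layer $i$ and between layers $i$ and $i+1$. To obtain $p=1$, direct the edges between layers upwards and keep the edges inside classes only in layer $0$. The same induction applies.
\end{proof}

\section{The necessity of the product graph}
We now derive the lower bounds, first for infinitely wide networks and then for walk kernels.

\subsection{Message passing kernels}
\begin{theorem}\label{thm:lower}
For every chaotic kernel there are constants $\varepsilon>0$ and $\Delta$ such that the following holds for $\varepsilon$-approximation up to depth $\ell$ on graphs of degree at most $\Delta$.
\begin{enumerate}
\item[(i)] On undirected regular graphs with $2^{O(\ell)}$ nodes, every message passing scheme has cost $2^{\Omega(\ell)}$.
\item[(ii)] On directed graphs with at most $n$ nodes, every message passing scheme has cost $\Omega(n/\log^4n)$ for some $\ell=O(\log n)$.
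\item[(iii)] Under OVH, for no $\eta>0$ is there a randomized algorithm with running time $n^{2-\eta}2^{o(\ell)}$ on directed graphs, or on undirected graphs with integer edge weights $2^{O(\ell)}$.
\end{enumerate}
If $p=1/2$ is admissible, then (ii) and (iii) hold for unweighted undirected regular graphs. This is the case for the Gaussian activation with $\alpha>2$ and for $\tanh(\theta x)$ with $\gamma=0$ and large $\theta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:adm}, $p=1$ and some $p=B/(B+1)$ are admissible. Take the smallest $\varepsilon$ and the largest degree among the at most three values of $p$ in use. By Lemma~\ref{lem:graph}, a query of Proposition~\ref{prop:reduction} asks for $\frac14(K_i(u,u)+K_i(v,v)-2K_i(u,v))$, where $i=O(\lambda)$ and $u,v$ lie in the two output classes. An $\varepsilon$-approximation answers it with error $\varepsilon$. Taking medians of $O(\log\lambda)$ runs makes all answers correct with probability at least $2/3$.

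For (iii), let $d=O(\log N)$ with an arbitrary constant. The graphs have $O(N\log^2N)$ nodes, are constructed in near-linear time, and have $\ell=O(\log N)$. Neither $\varepsilon$ nor $\Delta$ depends on $d$. The assumed algorithm would thus solve the orthogonal vectors problem in time $N^{2-\eta+o(1)}$, contradicting OVH.

For (i) and (ii), let Alice and Bob hold subsets of $\{0,1\}^{\log N}$. For each string $x$ with complement $\bar x$, Alice lists $(x,\bar x)$ if $x$ is in her set, and Bob lists $(\bar x,x)$ if $x$ is in his. For absent strings they list the all-ones vector. There is an orthogonal pair if and only if the sets intersect.

The players run the reduction by simulating the scheme with shared randomness. Since the partition is equitable, all nodes of a class have the same state in every round. Alice simulates the classes of the circuit for $X$, and Bob simulates all others. Only two of her classes have neighbors on his side, and these lie in the two classes of the joining layer. Each round therefore takes $4b$ bits. Bob computes the estimates and announces each chosen step with one bit. The protocol uses $O(Rb\log^2N)$ bits in total, so $Rb=\Omega(N/\log^2N)$ by~\cite{KS}. For (i), choose the largest $N$ for which all queries have depth at most $\ell$; then $N=2^{\Theta(\ell)}$. For (ii), use $n=O(N\log^2N)$.

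If $p=1/2$ is admissible, Lemma~\ref{lem:graph} with $B=1$ gives regular graphs with $O(N\log^2N)$ nodes, and both arguments apply to them.
\end{proof}

In particular, finite networks approach their infinite-width limit exponentially slowly in the worst case.

\begin{corollary}
For every chaotic kernel there is $\varepsilon>0$ with the following property. If $\ip{h_i(u)}{h_i(v)}$ is within $\varepsilon$ of $K_i(u,v)$ with probability at least $3/4$ for every graph of Theorem~\ref{thm:lower}(i), all $u,v$ and every $i\le\ell$, then the random network has width $D=2^{\Omega(\ell)}$. Width $2^{O(\ell)}$ suffices.
\end{corollary}
\begin{proof}
Take half the $\varepsilon$ of Theorem~\ref{thm:lower}. By Markov's inequality for the Frobenius norms of the weights, with probability $0.99$ every layer after the first has a Lipschitz constant polynomial in $D\ell$. Rounding all coordinates to $O(\ell\log(D\ell))$ bits then changes each inner product by at most $\varepsilon$. The graphs use $O(\ell)$ labels, so we obtain a scheme of cost $O(D\ell^2\log(D\ell))$. Now apply Theorem~\ref{thm:lower}(i). The upper bound is Theorem~\ref{thm:upper}.
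\end{proof}

\subsection{Re-encoded walk kernels}
\begin{theorem}\label{thm:walk}
For every $0<\alpha<1/2$ there is $\varepsilon>0$ such that the bounds (i)--(iii) of Theorem~\ref{thm:lower} hold for the re-encoded walk kernel on unweighted undirected regular graphs of constant degree. Moreover, under OVH, for no $\eta>0$ can the graph kernel $\mathcal K_\ell$ of such graphs be approximated within a given factor $1\pm\varepsilon'$ in time $n^{2-\eta}\operatorname{poly}(\ell/\varepsilon')$.
\end{theorem}
\begin{proof}
Let $m$ be a multiple of $12$ with $2\alpha m^2>1$, and let $\Delta=2m$. We apply Section~\ref{sec:circuits} to the Gaussian activation with parameter $\alpha\Delta^2$, with $p=1/2$ and $\omega=1/m$. This $p$ is admissible by Lemma~\ref{lem:adm}. This $\omega$ is small because $Lp\omega=\sqrt{2\alpha}<1$. Lemma~\ref{lem:graph} with $B=1$ and this $m$ gives $\Delta$-regular graphs, so $\bm A=\Delta\bm P$.

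We claim that $\hat K_i=K_i$ on the layers $i,i+1,\dots$. For nodes $u,v$ in these layers, the induction hypothesis gives $\hat K_{i-1}(u,v)=\norm{b_{i-1}}^2=1$. All their neighbors lie in layer $i-1$ or above, so the exponential factor in Definition~\ref{def:walk} equals $K_i(u,v)$. This proves the claim, and the proof of Theorem~\ref{thm:lower} applies.

For the graph kernel we let the output classes dominate the graph. Take a query circuit with depth $\ell$ and $M$ gates. Let $B$ be a large constant and $J$ the least integer with $B^{J-1}\ge M$. Then $J\le2\log N$ for large $N$. Put $\Delta'=(B+1)m$ and give a gate $g$ in layer $i$ a class of size $4\Delta'\operatorname{mass}(g)B^{\max\{0,\,i-\ell+J\}}$. Join the classes as before, with degree $m\,w(g,h)$ on the upper side. Each node now has at most $Bm$ neighbors above it, and we pad all degrees to $\Delta'$. Compared with the previous graph, all nodes of layer $i$ see the same additional number of background neighbors in step $i$. These cancel in $S_{uu}+S_{vv}-2S_{uv}$, so $\hat K_i$ is unchanged on layer $i$.

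For $j\le J$, layer $\ell-j$ lies in or above the damping layers and has $O(j+1)$ gates. Hence the new graph $G$ has $n=O(M)$ nodes, and all but an $O(1/B)$ fraction of them lie in the two output classes. For $u,v$ in different output classes we obtain
\[
\frac{\mathcal K_\ell(G,G)-\mathcal K_{\ell-1}(G,G)}{n^2}=\frac{1+\hat K_\ell(u,v)}2+O(1/B)=1-t+O(1/B).
\]
Both graph kernel values are at most $(\ell+1)n^2$. For large $B$, two approximations with $\varepsilon'=\varepsilon/(4(\ell+1))$ therefore answer the query. Since $\ell=O(\log N)$, the assumed running time contradicts OVH.
\end{proof}

\section{Conclusion and future work}
Walk counts and strict Weisfeiler-Leman labels both have compact representations. We have shown that the non-strict comparison between these extremes can require nearly linear information per node and, under OVH, nearly quadratic time. The cause is the combination of nonlinearity and expansion, which is present in the chaotic phase of every smooth bounded activation. In this phase an infinitely wide GNN computes quantities that no message passing scheme of subexponential cost can estimate.

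Our lower bounds concern the worst case and make no prediction about benchmark datasets. Several cases remain open. On unweighted undirected graphs with mean aggregation, the threshold $\alpha=1/2$ is sharp for the width, but we prove the time bound only for $\alpha>2$. Theorem~\ref{thm:walk} does not cover $\alpha\ge1/2$, where a single edge no longer damps a signal. Finally, a general activation may be neither non-expansive nor chaotic, and we have not treated unbounded activations, normalization layers or the neural tangent kernel.

\end{document}
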